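# Hybrid Population Search: Optimal Regret Exponents for Contextual Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual zeroth-order optimization, a learner sees a context in $[0,1]^m$, queries a non-convex Lipschitz loss on $[0,1]^d$ at one or two points, and competes with the best Lipschitz policy. The known regret bounds depend on the sum $d+m$. We show that, against an oblivious adversary, only the larger dimension matters. The minimax regret is $T^{1-1/\max\{d,m,2\}+o(1)}$ with two queries per round, and $T^{1-1/(\max\{d,m\}+2)+o(1)}$ with one. The first rate improves on the recent $T^{1-1/(d+m)}$ bound of Eldowa and Gaillard whenever $d+m>2$, and has the full-information exponent whenever $d\le\max\{m,2\}$. We also show that no such improvement is possible against an adaptive adversary. Our algorithm runs a population that mixes a few accurate agents with many cheap, noisy ones, and spreads successful actions to randomly chosen groups of contexts.

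## 1 Introduction

Many sequential decision problems come with side information but without gradients. In each round, a learner observes a context $x_t\in[0,1]^m$, chooses an action in $[0,1]^d$, and can only evaluate the loss $\ell_t$ at the points it tries. A standard nonparametric goal is to do as well as the best Lipschitz map from contexts to actions, with no convexity or statistical assumptions.

At resolution $\varepsilon$ there are $\varepsilon^{-m}$ contexts and $\varepsilon^{-d}$ actions, and existing algorithms pay for the product. With two-point feedback, Eldowa and Gaillard (2026) obtain regret $\tilde O(T^{1-1/(d+m)})$. Yet a good action found at one context says something about nearby contexts, so the search should not have to be repeated everywhere. This leads to the question we study:

> *Must the cost of searching the actions multiply the cost of covering the contexts?*

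It need not. We determine the minimax exponent for all $d,m\ge1$:

| Feedback | Previous upper bound | Minimax rate, up to $T^{o(1)}$ |
|---|---|---|
| Two-point | $T^{1-1/(d+m)}$ (Eldowa and Gaillard 2026) | $T^{1-1/\max\{d,m,2\}}$ |
| One-point | $T^{1-1/(m+3)}$ for $d=1$ (Cesa-Bianchi et al. 2017) | $T^{1-1/(\max\{d,m\}+2)}$ |

The main obstacle is that the value of a region of actions is only revealed by training a learner inside it, and we cannot afford to train in every region at every context. Moreover, the advantage of the best region may be spread thinly over all contexts, or concentrated on a few.

Our algorithm loosely resembles the hybrid decentralized optimization of Ansaripour, Talaei, Nadiradze and Alistarh (2022). They show that a randomly interacting population can benefit from adding many noisy zeroth-order agents to a few accurate ones, and they analyze it through a potential function and a load-balancing view. In our global search, a few accurate agents detect thinly spread advantages, while many cheap agents detect concentrated ones. A potential tracks each agent, and a load-balancing bound lets the whole population share one pair of queries per round.

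**Related Work.** Two-point feedback was first studied for convex losses (Agarwal, Dekel and Xiao 2010; Shamir 2017). Cesa-Bianchi et al. (2017) studied Lipschitz policies under several feedback models, using a chaining hierarchy similar to ours. The closest work is that of Eldowa and Gaillard (2026), whose two-point bounds cover general policy classes through their metric entropy. For $d=m=1$ they obtain $O(\sqrt T\log^{3/2}T)$, which is sharper than our bound in that one case.

Our oblivious lower bounds use standard constructions, as in Kleinberg, Slivkins and Upfal (2008). Known lower bounds in which the dimensions add (Slivkins 2014; Akhavan et al. 2024) concern a different problem: there the losses are regular in the context and the comparator is unrestricted.

Several of our ingredients have precedents:

- Combining bandit learners is known as corralling (Agarwal et al. 2017).
- Our agents bet in proportion to their winnings (cf. Orabona and Pál 2016), to obtain unequal guarantees of the kind studied by Lattimore (2015).
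- The proportions of agent types follow Levin's work-investment strategy (see Goldreich 2017).
- Spreading successes resembles PatchMatch (Barnes et al. 2009) and the winner-picking method of Awerbuch et al. (1996).
- Our outer loop is a form of online boosting (Beygelzimer et al. 2015).
- A gap between oblivious and adaptive adversaries also appears in prediction with limited memory (Peng and Zhang 2023).

## 2 Preliminaries

### 2.1 The Learning Model

All norms are sup norms. Let $\Pi$ be the set of $1$-Lipschitz maps from $[0,1]^m$ to $[0,1]^d$. An *oblivious* adversary fixes contexts $x_1,\dots,x_T$ and $1$-Lipschitz losses $\ell_1,\dots,\ell_T:[0,1]^d\to[0,1]$ in advance. The losses need not be related to the contexts or to each other.

In round $t$ the learner sees $x_t$. With *two-point feedback*, it then chooses a pair $a_t=(v,v')$, observes $\ell_t(v)$ and $\ell_t(v')$, and pays
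$$\ell_t(a_t):=\tfrac12\big(\ell_t(v)+\ell_t(v')\big).$$
Thus both queries are charged. With *one-point feedback*, $a_t$ is a single point, whose loss is observed and paid. The regret is
$$\mathbb E\Big[\sum_{t=1}^T\ell_t(a_t)-\inf_{\pi\in\Pi}\sum_{t=1}^T\ell_t(\pi(x_t))\Big].$$
We write $\mathcal R_2(T)$ and $\mathcal R_1(T)$ for its minimax values in the two models.

Throughout, $d$ and $m$ are fixed, constants may depend on them, and $T$ is sufficiently large. We set $\Lambda=\lceil\log^3T\rceil$.

### 2.2 Zeroth-order Comparisons

Our algorithm always plays a pair $(v,v')$. It only needs an unbiased estimate $\xi$ of $\ell_t(v')-\ell_t(v)$.

- With two-point feedback, $\xi$ is the difference itself, so $|\xi|\le\|v-v'\|$.
- With one-point feedback, we flip a fresh fair coin. We either query $v'$ and set $\xi=2\ell_t(v')$, or query $v$ and set $\xi=-2\ell_t(v)$. Then $|\xi|\le2$, and the expected loss is that of the pair.

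A *learner with horizon $n$* is a deterministic rule that maps its random seed, its own past rounds and the current input to a pair, called its *proposal*. Computing a proposal does not change the learner's state. The state changes only when we *run* the learner, which means that we play its proposal and hand it the feedback. A learner that exceeds its horizon repeats its last pair.

## 3 The HPS Algorithm

**Algorithm Description.** Hybrid Population Search (HPS) applies one operation, Merge, recursively. The input of Merge is:

- a context set $Q$ divided into $K$ *parts*, and a list of $A$ *candidates*;
- for each part, candidate and horizon, a *sub-learner* whose proposals lie in a set $V$ of actions;
- a horizon $n\le T$, a parameter $\alpha>0$, and a power of two $H$ with $\max\{A,2K\}\le H\le T$.

If $n<H$, Merge plays a fixed pair in $V$. Otherwise, set
$$B=\lceil 2n/H\rceil,\qquad \theta=\alpha\sqrt B,\qquad z=2\Lambda^3\theta .$$
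Merge is built from a procedure called Spread. With each context, Spread receives a *baseline* pair $y_t$ in $V$, and it tries to improve on this baseline.

**Blocks and agents.** Spread cuts the rounds of each part into consecutive *blocks* of $B$ rounds. There are at most $n/B+K\le H$ blocks. We number them $1,\dots,H$ in order of opening, allowing empty ones. Blocks of different parts may be interleaved in time.

An *agent* has a candidate, a block, and a *rank* $r\in\{0,\dots,\log_2H\}$. Its stake and threshold are
$$w=2^{-r}\theta,\qquad h=\Lambda^72^r\theta .$$
Agents of high rank are therefore cheap but insensitive.

An agent works in phases $s=0,\dots,\Lambda-1$. Each phase starts with a *balance* $X=0$ and uses
$$h_s=2^sh,\qquad \rho=\frac{w}{h_s},\qquad q(X)=\frac{w+\Lambda\max\{X,0\}}{h_s}.$$
Each phase also uses a fresh copy of the sub-learner for the agent's candidate and its block's part, with horizon $\min\{B,\lceil2\rho B\rceil+\Lambda\}$.

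A *team* for a candidate consists of $\Lambda2^r$ agents of each rank $r$. Each agent is sent to an independent, uniformly random block. The *load* of a block is the sum of $2^{-r}$ over all agents ever sent to it.

**Algorithm 1: Spread.** Start with one team per candidate. In each round:

1. Select at most one active agent of the current block, together with one of the three moves below. The probabilities are unconditional. If no agent is selected, play $y_t$.
   - *Train*, with probability $\rho$: run the agent's sub-learner.
   - *Follow*, with probability $q(X)-\rho$: play its proposal and discard the feedback.
   - *Compare*, with probability $q(X)$: play $(v,v')$, where $v$ is a uniformly random point of its proposal and $v'$ is a uniformly random point of $y_t$. Add $\xi$ to $X$.
2. If $X\le-w$, the agent starts its next phase, or retires if none is left.
3. If $X\ge4z$, the agent's team *wins*. Dissolve that team and create two new teams for the same candidate.

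Spread *halts* after $2H$ wins, or as soon as some load exceeds $3\Lambda^2$. From then on it plays the baseline.

At most $5H$ teams are ever created. An active agent has $q(X)\le9\Lambda^{-3}2^{-r}$, so the probabilities in step 1 sum to at most $54/\Lambda\le1$.

**Algorithm 2: Merge.** Let $M=\Lambda^6$. Create $\Lambda M$ independent copies of Spread, called *stages*, in $\Lambda$ consecutive groups of $M$. The stages of the first group have *rate* $2^{-\Lambda}/M$. The rate doubles from one group to the next, ending at $1/(2M)$, so the rates sum to less than one. In each round:

1. Let $y^{(0)}_t$ be a fixed pair in $V$. For $k=1,\dots,\Lambda M$, let $y_t^{(k)}$ be the proposal of stage $k$ on baseline $y_t^{(k-1)}$.
2. Independently of the past, select at most one stage, each with probability equal to its rate, and run it. If none is selected, play $y_t^{(\Lambda M)}$.

**The hierarchy.** For two-point feedback, let $D=\max\{d,m,2\}$ and $\varepsilon=T^{-1/D}$. For one-point feedback, let $D=\max\{d,m\}$ and $\varepsilon=T^{-1/(D+2)}$. Set
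$$L=\Big\lceil\sqrt{\log T/\log\log T}\Big\rceil,\qquad b=\lceil\varepsilon^{-1/L}\rceil,\qquad\delta_j=b^{-j}.$$
Let $H$ be the smallest power of two that is at least $(5b)^D$. Let $\sigma_j=8\delta_j$ for two-point feedback and $\sigma_j=2$ for one-point feedback. Define
$$\alpha_L=\Lambda^2H\sigma_{L-1},\qquad \alpha_j=\Lambda^{17}\sqrt H\,\alpha_{j+1}.$$

A *level-$j$ node* is a pair $(Q,v)$. Here $Q$ is a cell of the partition of $[0,1]^m$ into cubes of side $\delta_{j+1}$, and $v\in G_j:=\delta_j\mathbb Z^d\cap[0,1]^d$.

The learner of a level-$L$ node always plays $(v,v)$. For $j<L$, the learner of $(Q,v)$ is Merge with $\alpha=\alpha_{j+1}$ and the following input:

- the parts are the $b^m$ sub-cells $Q'$ of $Q$;
- the candidates are the at most $(5b)^d$ points $v'\in G_{j+1}$ with $\|v'-v\|\le2\delta_j$;
- the sub-learners are those of the level-$(j+1)$ nodes $(Q',v')$;
- $V$ is the set of actions within $4\delta_j$ of $v$.

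The sub-learners do play in $V$, because $2\delta_j+4\delta_{j+1}\le4\delta_j$. Finally, HPS runs the learner of the level-$0$ node $(Q,0)$, with horizon $T$, separately on each of the $b^m$ cells $Q$ of side $\delta_1$.

## 4 The Regret of the HPS Algorithm

**Theorem 1.** *For all $d,m\ge1$ there are constants $c,C>0$ such that the following holds for large $T$, with $E(T)=\exp\big(C\sqrt{\log T\log\log T}\big)$.*

**Two-point:** *For $D=\max\{d,m,2\}$,*
$$c\,T^{1-1/D}\le\mathcal R_2(T)\le E(T)\,T^{1-1/D}.$$

**One-point:** *For $D=\max\{d,m\}$,*
$$c\,(\log T)^{-1/3}\,T^{1-1/(D+2)}\le\mathcal R_1(T)\le E(T)\,T^{1-1/(D+2)}.$$

*HPS attains both upper bounds.*

**Speedup.** For $d=m\ge2$, average regret $\varepsilon$ now takes $\varepsilon^{-d-o(1)}$ rounds of two-point feedback, instead of $\varepsilon^{-2d}$. For example, when $d=m=2$ the regret falls from $T^{3/4}$ to $T^{1/2+o(1)}$. When $d\le\max\{m,2\}$, our two-point lower bound holds even if the whole loss function is revealed. In that range, two function values per round give the same exponent as full information.

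**Impact of Adaptivity.** An *adaptive* adversary may choose $\ell_t$ after seeing the earlier queries. This changes the exponent.

**Theorem 2.** *With two-point feedback, an adaptive adversary can force regret at least $c\,T^{1-1/(d+m)}$.*

Hence no analysis that also covers adaptive adversaries could improve the previous two-point exponent.

### 4.1 Analysis

**Proof Overview.** Training every candidate on every part would multiply the regret by about $\sqrt{KA}$ per level. We show that Merge multiplies it by only $\sqrt{K+A}$, up to logarithms. There are three steps:

1. An agent of the right candidate wins if the baseline is poor enough on its block.
2. Wins pay for the teams they create, so Spread loses little, and it gains if the baseline is poor overall.
3. Chaining the stages turns this small gain into a regret bound.

The full proofs are in the Appendix.

**Notation and Preliminaries.** Fix $\pi\in\Pi$ and let $c_t=\ell_t(\pi(x_t))+\delta_L$. The *excess* of a sequence of pairs $a_t$ over a set of rounds is the sum of $\ell_t(a_t)-c_t$ over those rounds.

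A learner is *$(\alpha,\beta)$-good* on a context set if the following holds for every $n\le T$. On each fixed sequence of at most $n$ rounds with contexts in that set, its horizon-$n$ version has excess at most $\alpha\sqrt n$ with probability at least $1-\beta$.

Lemmas 1–3 concern one application of Merge, under the following assumption.

**Assumption 1.** There is $\sigma>0$ with $\alpha\ge\Lambda^2H\sigma$ such that, in every round and for all $v,v'\in V$,
$$|\ell_t(v)-\ell_t(v')|\le\sigma,\qquad|\ell_t(v)-c_t|\le\sigma,\qquad|\xi|\le\sigma .$$
Moreover, there is a candidate $i^*$ whose $K$ sub-learners are all $(\alpha,\beta)$-good on their parts.

In Lemmas 1 and 2 we have $n\ge H$, and Spread runs on a fixed sequence of at most $n$ contexts, losses and baselines.

**Step 1: A Single Agent.** The potential $\int_0^Xdx/q(x)$ converts an agent's balance into an estimate of its total advantage over the baseline. This gives the following guarantee.

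**Lemma 1.** *Condition on the history up to the creation of an agent of $i^*$, including the choice of its block. With probability at least $1-\Lambda(T\beta+3e^{-\Lambda})$, the following holds. The agent never retires, and as long as it is active and has not won, the baseline's excess over the rounds of its block since its creation is at most $h$.*

**Step 2: The Population.** However the baseline's excess is distributed over the blocks, some rank is both numerous enough and sensitive enough to find it. Let
$$\Theta=Hz,\qquad\Gamma=\Lambda^6\Theta .$$

**Lemma 2.** *Let $R^{\rm in}$ and $R^{\rm out}$ be the total excess of the baseline and of Spread, respectively. With probability at least $1-T^6(\beta+e^{-\Lambda})$,*
$$R^{\rm out}\le\max\{R^{\rm in}-4\Theta,\ \Gamma+2\Theta\}.$$

**Step 3: Boosting and the Regret Bound.** Each group of stages halves our bound on the excess. Early stages are inaccurate, but they are also rarely run.

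**Lemma 3.** *Merge is $\big(\Lambda^{17}\sqrt H\,\alpha,\ T^7(\beta+e^{-\Lambda})\big)$-good on $Q$.*

Applying Lemma 3 at each of the $L$ levels gives the upper bounds of Theorem 1.

## 5 Discussion, Limitations, and Future Work

We determined the minimax exponents for competing with Lipschitz policies under one-point and two-point feedback. Against an oblivious adversary, the context and action dimensions do not add. Against an adaptive adversary, the two-point regret is polynomially larger whenever $d+m>2$.

The results concern exponents. The factor $E(T)$ is subpolynomial but large, and we make no claim of practical performance. Whether it can be replaced by a polylogarithm is open. Our argument also relies on the locality of Lipschitz policies, so it does not cover arbitrary classes of a given entropy. Smoother policies and smoother losses are natural next cases.

# Appendix

## A Useful Inequalities

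Each of the following statements fails with probability at most $e^{-\Lambda}$.

- **Azuma.** A sum of at most $n$ martingale differences, each bounded by $R$ in absolute value, is at most $R\sqrt{2n\Lambda}$.
- **Freedman (1975).** If martingale differences are bounded by $R$ and their conditional variances sum to at most $W$, then all partial sums are at most $\sqrt{2W\Lambda}+R\Lambda$.
- **Chernoff.** A sum of independent $[0,1]$-valued variables with mean at most $\mu$ is at most $2\mu+\Lambda$.

Assumption 1 and the definitions give
$$\sigma\sqrt B\le\frac{\theta}{\Lambda^2},\qquad \sigma\le\frac{w}{\Lambda^2},\qquad\frac{\theta^2}{w}=\frac h{\Lambda^7},\qquad 3\sigma\sqrt{2n\Lambda}\le\frac\Theta2. \tag{1}$$
The second inequality uses $w\ge\theta/H\ge\alpha/H$. The last uses $H\sqrt B\ge\sqrt{2Hn}$.

## B The Complete Regret Proof

### B.1 Proof of Lemma 1

Fix a phase $s$ and condition on the history at its start. All sums below run over the rounds of the agent's block in this phase, up to an arbitrary time. There are at most $B$ such rounds. Let $a_t$ be the sub-learner's proposal, and put
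$$g_t=\ell_t(y_t)-\ell_t(a_t),\qquad e_t=\ell_t(a_t)-c_t .$$
The baseline's excess is $\sum g_t+\sum e_t$. We bound the two sums separately.

**The excess of the proposals.** Let $I_t$ indicate that the agent trains in round $t$. Given the entire past, including the sub-learner's seed, $I_t$ is Bernoulli$(\rho)$.

For the analysis, once the phase ends we continue to draw independent Bernoulli$(\rho)$ indicators and feedback coins until the end of the block, and we continue to run the copy. The indicators, the seed and the feedback coins are then mutually independent. Conditioned on all the indicators, the copy therefore runs on a fixed sequence.

Let $n'$ be the copy's horizon. By Chernoff, this sequence has length at most $n'$, except with probability $e^{-\Lambda}$. By goodness and a union bound, all its prefixes have excess at most $\alpha\sqrt{n'}$, except with probability $T\beta$. There are two cases.

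- If $2\rho B\ge\Lambda+1$, then $n'\le4\rho B$, so $\alpha\sqrt{n'}\le2\theta\sqrt\rho$.
- Otherwise $n'\le3\Lambda$, and the excess is trivially at most $3\sigma\Lambda$.

In both cases,
$$\sum I_te_t\le2\theta\sqrt\rho+3\sigma\Lambda .$$
The martingale differences $(1-I_t/\rho)e_t$ are bounded by $\sigma/\rho$ and have conditional variance at most $\sigma^2/\rho$. Freedman's inequality gives, at all times,
$$\sum e_t\le O\Big(\frac\theta{\sqrt\rho}+\sigma\sqrt{\frac{B\Lambda}\rho}+\frac{\sigma\Lambda}\rho\Big). \tag{2}$$

**The advantage over the baseline.** Define
$$F(X)=\int_0^X\frac{dx}{q(x)}=\begin{cases}h_sX/w,&X\le0,\\[2pt](h_s/\Lambda)\log(1+\Lambda X/w),&X\ge0.\end{cases}$$
Write $q=q(X)$ for the current value. If $|x-X|\le\sigma$, then $q(x)\ge q-\Lambda\sigma/h_s\ge q/2$ by (1). On this interval, $F'$ is therefore at most $2/q$ and is Lipschitz with constant $4\Lambda/(h_sq^2)$. Hence, for $|\xi|\le\sigma$,
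$$F(X+\xi)-F(X)\ge\frac\xi q-\frac{2\Lambda\sigma^2}{h_sq^2}.$$

A comparison happens with probability $q$, and its feedback has mean $g_t$. Since $h_sq\ge w$ and $q\ge\rho$, the one-round change $\Delta F$ satisfies
$$\mathbb E[\Delta F\mid\text{past}]\ge g_t-\frac{2\Lambda\sigma^2}{w},\qquad|\Delta F|\le\frac\sigma\rho,\qquad\mathbb E[(\Delta F)^2\mid\text{past}]\le\frac{4\sigma^2}\rho .$$
Freedman's inequality gives, at all times,
$$\sum g_t\le F(X)+O\Big(\frac{\Lambda\sigma^2B}w+\sigma\sqrt{\frac{B\Lambda}\rho}+\frac{\sigma\Lambda}\rho\Big). \tag{3}$$

**Summing over phases.** By (1) and $\rho=w/h_s$,
$$\sigma\sqrt{\frac{B\Lambda}\rho}\le\frac\theta{\sqrt\rho}\le\frac{h_s}{\Lambda^{7/2}},\qquad\frac{\sigma\Lambda}\rho\le\frac{h_s}\Lambda,\qquad\frac{\Lambda\sigma^2B}w\le\frac{h_s}{\Lambda^7}.$$
So (2) and (3) bound the baseline's excess in the phase by $F(X)+h_s/8$. By a union bound, this holds in all phases with the stated probability.

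A phase that ends with $X\le-w$ has $F(X)\le-h_s$, so its excess is at most $-7h_s/8$. The last phase cannot end in this way, because its excess is at least $-\sigma B$, while $h_{\Lambda-1}>2\sigma B$. Hence the agent never retires.

While the agent has not won, $X<4z$, and so
$$F(X)\le(h_s/\Lambda)\log(1+8\Lambda^4H)\le h_s/8 .$$
During phase $s$, the baseline's excess since the agent's creation is therefore at most
$$\frac{h_s}4-\frac78\sum_{s'<s}h_{s'}=\frac{h_s}4-\frac78(h_s-h)\le h.\qquad\square$$

### B.2 Proof of Lemma 2

**Loads.** Couple the blocks chosen by the teams with an independent list of choices for $5H$ teams. In this list, the expected load of each block is $5\Lambda(1+\log_2H)\le\Lambda^2$. By Chernoff, no load exceeds $3\Lambda^2$, except with probability $He^{-\Lambda}$. On this event, Spread can halt only by reaching $2H$ wins.

**Accounting.** Let $W$ be the sum of the feedback of all Compare moves. A balance never falls below $-w-\sigma\ge-2w$. Each agent therefore contributes at least $-2\Lambda w$ to $W$, and each team contributes at least
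$$-\sum_r\Lambda2^r\cdot2\Lambda2^{-r}\theta\ge-z .$$
A winning team contributes at least $4z-z$. After $\omega$ wins, at most $H+2\omega$ teams have been created, so
$$W\ge4z\omega-z(H+2\omega)=2z\omega-\Theta .$$
Thus $W\ge-\Theta$ always, and $W\ge3\Theta$ after $2H$ wins.

Next we relate $W$ to the actual losses. In a given round, an agent with advantage $g_t$ contributes $qg_t$ to the expected increment of $W$. It contributes $qg_t+qg_t/2$ to the expected gain of Spread over the baseline. The first term comes from Train and Follow, and the second from Compare.

Hence $R^{\rm in}-R^{\rm out}-\frac32W$ is a sum of martingale differences bounded by $3\sigma$. By Azuma and (1), it is at least $-\Theta/2$. It follows that
$$R^{\rm out}\le R^{\rm in}+2\Theta,\qquad\text{and}\qquad R^{\rm out}\le R^{\rm in}-4\Theta\ \text{ if there are $2H$ wins.} \tag{4}$$
It remains to show that $R^{\rm in}\ge\Gamma$ forces $2H$ wins.

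**One team.** Let $S_t$ be the baseline's excess over the first $t$ rounds. Let $\Gamma_0=\Lambda^8H\theta$, so that $\Gamma=2\Lambda\Gamma_0$. Consider a team of $i^*$ created after round $\tau$. Suppose there is a first round $t^*>\tau$ with $S_{t^*}-S_\tau\ge\Gamma_0$.

Let $\Delta_1\ge\dots\ge\Delta_H$ be the baseline's excesses on the blocks during $(\tau,t^*]$, in decreasing order. The input sequence is fixed, so these numbers and their blocks are determined before the team's agents are placed.

The numbers sum to at least $\Gamma_0>2\Lambda^7H\theta(1+\log H)$. Hence some $k$ satisfies $\Delta_k>2\Lambda^7H\theta/k$. Choose the rank $r$ with $H/k\le2^r<2H/k$. Then at least $k$ blocks have excess greater than $\Lambda^72^r\theta$, which is the threshold $h$ of rank $r$. The team's agents of that rank miss all these blocks with probability at most
$$(1-k/H)^{\Lambda2^r}\le e^{-\Lambda}.$$

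Suppose one agent hits such a block. By Lemma 1, by the end of round $t^*$ either the team has won or Spread has halted. If the team wins in round $t\le t^*$, then
$$S_t\le S_\tau+\Gamma_0+\sigma\le S_\tau+2\Gamma_0 .$$

**Branching.** There are at most $5H$ teams and $10\Lambda H^2\le T^3$ agents. So all the events above hold together with probability at least $1-T^6(\beta+e^{-\Lambda})$. Assume that they do, that $R^{\rm in}\ge\Gamma$, and that Spread never halts.

Call the initial team of $i^*$ generation $0$. We claim that every team of generation $j<\Lambda$ is created at a time $\tau$ with $S_\tau\le2j\Gamma_0$, and wins. Indeed, given this bound on $S_\tau$, the round $t^*$ exists because $R^{\rm in}\ge2\Lambda\Gamma_0$. The team then wins at a time $t$ with $S_t\le2(j+1)\Gamma_0$, which continues the induction.

This gives $2^\Lambda-1>2H$ wins, a contradiction. So $R^{\rm in}\ge\Gamma$ forces $2H$ wins, and (4) proves the lemma. $\square$

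### B.3 Proof of Lemma 3

If $n<H$, the excess is at most $\sigma n\le\alpha$. Assume now that $n\ge H$.

Let $R_k$ be the excess of $y^{(k)}$ over all rounds. Let $R_k^{\rm in}$ and $R_k^{\rm out}$ be the excesses of $y^{(k-1)}$ and $y^{(k)}$ over the rounds in which stage $k$ is run.

Condition on the whole schedule of selected stages, and on the seeds and feedback coins of the stages before $k$. Those stages receive no information from stage $k$. The input of stage $k$ is therefore a fixed sequence, and Lemma 2 applies to it.

Let $p$ be the rate of stage $k$. The selection in each round is independent of that round's proposals. So Azuma and (1) give
$$|R_k^{\rm in}-pR_{k-1}|\le\Theta/2,\qquad|R_k^{\rm out}-pR_k|\le\Theta/2 .$$
Combining these bounds with Lemma 2, we get
$$pR_k\le\max\{pR_{k-1}-3\Theta,\ 2\Gamma\}. \tag{5}$$

The first group starts with $pR_0\le2^{-\Lambda}\sigma n\le4\Gamma$. Suppose that a group starts with $pR\le4\Gamma$. By (5), this bound holds throughout the group. Since $3\Theta M=3\Gamma$, the group ends with $pR\le2\Gamma$. The next group has twice the rate, so it again starts with $pR\le4\Gamma$.

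Consequently $R_k^{\rm out}\le5\Gamma$ for every stage, and $R_{\Lambda M}\le4M\Gamma$. By Azuma, the rounds in which no stage is selected contribute at most $4M\Gamma+\Theta$. The total excess is at most
$$10\Lambda M\Gamma=20\Lambda^{16}H\theta\le\Lambda^{17}\alpha\sqrt{Hn},$$
where we used $B\le3n/H$. A union bound over the $\Lambda^7$ stages gives the stated probability. $\square$

### B.4 Proof of the Upper Bounds in Theorem 1

Call a level-$j$ node $(Q,v)$ *correct* if $\|\pi(x)-v\|\le\delta_j$ for all $x\in Q$. Let $\beta_L=0$ and $\beta_j=T^7(\beta_{j+1}+e^{-\Lambda})$. We show by downward induction that the learner of a correct level-$j$ node is $(\alpha_j,\beta_j)$-good on $Q$.

At level $L$, every round has $\ell_t(v)\le c_t$, so the claim holds.

For $j<L$, we check Assumption 1 with $\sigma=\sigma_j$.

- *The bounds by $\sigma_j$.* The set $V$ has diameter at most $8\delta_j$, and its points are within $5\delta_j$ of $\pi(x)$ for $x\in Q$. This gives the three bounds for two-point feedback. For one-point feedback they follow from $\ell_t\in[0,1]$.
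- *The bound $\alpha_{j+1}\ge\Lambda^2H\sigma_j$.* It holds for $j=L-1$ by definition. It then holds for smaller $j$ because $\sigma_{j-1}/\sigma_j\le\sqrt H$. For two-point feedback, this uses $D\ge2$.
- *The candidate $i^*$.* Let $v'\in G_{j+1}$ be nearest to the value of $\pi$ at the center of $Q$. Then $\|\pi(x)-v'\|\le\delta_{j+1}$ on all of $Q$, and $\|v'-v\|\le2\delta_j$. So $v'$ is a candidate, and all the nodes $(Q',v')$ are correct.

Lemma 3 completes the induction.

Every level-$0$ node is correct, and $\beta_0\le(2T^7)^Le^{-\Lambda}\le T^{-3}$. The expected regret against $\pi$ is therefore at most
$$\delta_LT+b^m\alpha_0\sqrt T+1 .$$

We have $2^{-L}\varepsilon\le\delta_L\le\varepsilon$ and $H\le2(5b)^D$. Hence
$$b^m\alpha_0\le b^{O(1)}\Lambda^{O(L)}\cdot\begin{cases}\varepsilon^{1-D/2}&\text{for two-point feedback,}\\ \varepsilon^{-D/2}&\text{for one-point feedback.}\end{cases}$$
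In both cases, the choice of $\varepsilon$ makes the last factor equal to $\varepsilon\sqrt T$. Both $\log b$ and $L\log\Lambda$ are $O(\sqrt{\log T\log\log T})$. The expected regret against $\pi$ is thus at most $E(T)\,\varepsilon T$.

The algorithm does not depend on $\pi$, and the losses are fixed. Taking the supremum over $\pi$ finishes the proof. $\square$

## C The Lower Bounds

We use random adversaries, so it suffices to consider deterministic learners. A $1$-Lipschitz map on a finite set of contexts extends to a policy in $\Pi$: extend each coordinate and clip it to $[0,1]$.

For a radius $\delta$, let $f_u(v)=\max\{\delta-\|v-u\|,0\}$ be the *needle* at $u$. All balls below are open.

### C.1 Two-Point Case of Theorem 1

Let $\ell_t(v)=\frac12+s_t(v_1-\frac12)$, where the $s_t$ are independent uniform signs. Every learner has expected loss $T/2$, even with full information.

- With a single context, the best action gains $\frac12\mathbb E|\sum_ts_t|\ge c\sqrt T$.
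- With $T$ distinct contexts on a grid of spacing $\delta=1/\lceil T^{1/m}\rceil$, the assignment $\pi(x_t)_1=\frac12-s_t\delta/2$ is $1$-Lipschitz. It gains $\delta T/2\ge cT^{1-1/m}$.

For the dependence on $d$, use a single context. Take at least $4T$ disjoint balls of radius $\delta=1/(2\lceil(4T)^{1/d}\rceil)$. Let $\ell_t=\delta-f_u$ in every round, where $u$ is a uniformly random center.

On the constant loss $\delta$, the learner's $2T$ queries meet at most half of the balls. So with probability at least $1/2$ it never queries the ball of $u$. Its regret is at least $\delta T/2\ge cT^{1-1/d}$.

The largest of these three bounds is $cT^{1-1/D}$. $\square$

### C.2 One-Point Case of Theorem 1

First consider one context and $N\ge2$ disjoint balls of radius $\delta$. Let $u$ be a uniformly random center. Suppose that the learner observes $f_u$ with independent Gaussian noise of variance $\gamma$, for $n\le N\gamma/(4\delta^2)$ rounds.

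Let $n_u$ count the queries in the ball of $u$. Let $P_u$ be the law of the observations, and let $P_0$ be their law with no needle. Then
$$\mathrm{KL}(P_0\|P_u)\le\frac{\delta^2\,\mathbb E_0[n_u]}{2\gamma}.$$
By Pinsker's and Jensen's inequalities, the total variation distance, averaged over $u$, is at most $\sqrt{\delta^2n/(4\gamma N)}\le1/4$. The average of $\mathbb E_u[n_u]/n$ is thus at most $1/N+1/4\le3/4$. So the regret against $u$ is at least $\delta n/4$.

Now let $\gamma=1/(100\log T)$ and $\delta=c'(\gamma/T)^{1/(D+2)}$.

- If $D=d$, use $K=1$ context and $N=\lfloor1/(2\delta)\rfloor^d$ balls.
- Otherwise, use $K=\lfloor1/(2\delta)\rfloor^m$ contexts that are $2\delta$-separated, and $N=2$ balls whose centers are $2\delta$ apart.

Give each context $x$ an independent random center $u(x)$. In both cases, the map $x\mapsto u(x)$ is $1$-Lipschitz. Present the contexts cyclically, with losses
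$$\ell_t=\tfrac12+Z_t-f_{u(x_t)},\qquad Z_t\sim\mathcal N(0,\gamma)\ \text{independent},$$
clipped to $[0,1]$. The probability that clipping ever occurs is $O(T^{-2})$, so it changes the expected regret by $O(1)$.

Since $KN\ge(4\delta)^{-D}$, a small enough $c'$ ensures $\lceil T/K\rceil\le N\gamma/(4\delta^2)$. Apply the one-context bound to each context, conditioning on the centers and noise of the others. The total regret is at least
$$\delta T/4-O(1)\ge c\,(\log T)^{-1/3}\,T^{1-1/(D+2)}.\qquad\square$$

### C.3 Proof of Theorem 2

Let $k=\lceil(16T)^{1/(d+m)}\rceil$ and $\delta=1/(4k)$. Partition the actions into $N=k^d$ cubes of side $4\delta$. In each cube, fix two disjoint balls of radius $\delta$ whose centers are $2\delta$ apart.

Present $k^m$ contexts cyclically, chosen to be $4\delta$-separated. Each appears at most $\lceil T/k^m\rceil\le N/8$ times. For each context $x$ and cube $i$, let $u(x,i)$ be one of the cube's two centers, chosen uniformly and independently.

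Call a cube *fresh* at $x$ if the learner has never queried it in an earlier round with context $x$. The adversary plays
$$\ell_t=\delta-\sum_{i\text{ fresh at }x_t}f_{u(x_t,i)} .$$
The needles have disjoint supports, so this loss is $1$-Lipschitz with values in $[0,1]$.

Given the past feedback, $u(x_t,i)$ is still uniform for every fresh cube $i$. Each query therefore has expected loss at least $\delta/2$.

On the other hand, at least $3N/4$ cubes are fresh in every round. The $N$ maps $x\mapsto u(x,i)$ are $1$-Lipschitz, and their average loss is at most $\delta/4$ per round. The regret is therefore at least $\delta T/4\ge c\,T^{1-1/(d+m)}$. $\square$
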